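# Efficient Regret Minimization With Concept Drift and Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that tracks a drifting classifier must forget old examples, while a learner that receives noisy labels must average over many of them. We show that a polynomial-time learner can do both at almost no extra cost. We work in the model of Crammer, Even-Dar, Mansour, and Vaughan, in which an adaptive adversary slowly rotates a $d$-dimensional hyperplane and picks a new $\lambda$-good input distribution in every round. Under Massart noise of any rate $\eta<1/2$, our algorithm has average error $\eta+\tilde O(\sqrt{\lambda d})$. The same excess error is attained whenever the noise is bounded by a known monotone function of the distance to the hyperplane, as in the logistic and probit models. The best previous efficient guarantee in this model was $O((\lambda d)^{1/4})$ and required noiseless labels. We also handle drift of unknown and varying speed and adaptively timed shifts. A lower bound shows that the rate is optimal up to logarithmic factors for every $\eta$ at which it is nontrivial.

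## 1 Introduction

Suppose that a filter is trained online from the messages that users report as spam. What counts as spam changes from month to month, so old reports become misleading. Users also make mistakes, so no single report can be trusted. The first difficulty calls for a short memory and the second for a long one. It is natural to expect that facing both is much more expensive than facing either, especially for a learner that must run in polynomial time.

Crammer, Even-Dar, Mansour, and Vaughan [9] proposed a model for such problems in which performance is measured by the 0/1 loss and the input distribution can change completely between rounds. The distribution only has to be *$\lambda$-good*, meaning that two nearby classifiers disagree with probability at most $\lambda$. For a class of $N$ functions they gave inefficient algorithms with average regret $O(\sqrt{\lambda\ln N})$ for noiseless labels and $O((\lambda\ln N)^{1/3})$ for arbitrary labels. For hyperplanes in $\mathbb R^d$ they gave an efficient algorithm with error of order $(\lambda d)^{1/4}$ for noiseless labels, and asked whether this could be improved to $\sqrt{\lambda d}$.

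With noise, there is reason to doubt that a square-root rate can be reached efficiently. In the related model where the joint distribution moves by $\Delta$ in total variation per round, Ma, Cao, Diakonikolas, and Diakonikolas [21] obtained an efficient rate of $\Delta^{1/3}$. They also gave evidence that the cube root is unavoidable, even for independent label flips.

We show that there is no such obstacle in the model of Crammer et al. If an adversary may flip each label with a probability of its choice, up to $\eta$, then a polynomial-time algorithm achieves long-run average error
$$\eta+O\!\left(\sqrt{\lambda d}\,\log^{3/2}\frac1{\lambda d}\right),$$
with an absolute constant that does not depend on $\eta$. The case $\eta=0$ gives the efficient rate asked for in [9], up to the logarithmic factor. The noise may also increase to $1/2$ near the decision boundary. In particular, when labels follow a logistic model of any steepness, we obtain the same bound on the regret against the Bayes optimal drifting classifier.

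The algorithm has two parts. The first is a version of exponential weights that follows a moving vector while its weights remain log-concave. On its own, it would give a cube root. The second is a cascade of these trackers with geometrically increasing learning rates. Each tracker may defer an example to the next for a fee, and the fee covers the cost of noise at the next level, so these costs cancel in the analysis.

We first prove a regret bound for arbitrary input points and arbitrary target sequences. We then specialize it to $\lambda$-good distributions and give a lower bound.

## 2 Related Work

Helmbold and Long [14] studied a target that moves by probability mass $\Delta$ per round under a fixed distribution, and Bartlett [2] let the distribution move as well. For VC dimension $d$, Long [19] obtained the optimal rates, $\sqrt{d\Delta}$ without noise and $(d\Delta)^{1/3}$ in the agnostic case, using inefficient algorithms. For noiseless hyperplanes, linear programming gives $\tilde O(d\sqrt\Delta)$ [14]. Hanneke, Kanade, and Yang [13] reached $\tilde O(\sqrt{d\Delta})$ efficiently for noiseless labels and the uniform distribution, using margin-based localization [1]. That method relies on small error implying a small angle to the target, which fails for general $\lambda$-good distributions.

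The closest work with noise is that of Ma et al. [21]. For Massart noise, total variation drift $\Delta$, and margin $\rho$, they achieve error $\eta+\tilde O(\Delta^{1/3}/\rho)$, and they show that low-degree polynomial tests cannot improve the exponent of $\Delta$. Their model and ours are incomparable. Theirs allows the weight vector to jump when few labels change, and ours allows the input distribution to jump. Our result therefore does not contradict their lower bound.

For a fixed target, Diakonikolas, Gouleakis, and Tzamos [10] achieved error $\eta+\epsilon$ under Massart noise using a leaky ReLU loss and a decision list. The benchmark $\eta$ is customary, since improving on it is hard for general distributions [11]. Chen et al. [8] reweighted the loss by the inverse margin and considered noise bounded by a function of the margin; see also Chandrasekaran et al. [7]. Diakonikolas et al. [12] treated adversarial inputs with a margin, and Block and Simchowitz [3] studied a fixed target under a condition similar to $\lambda$-goodness. Some restriction on the labels is needed, because agnostic learning is hard under lattice assumptions even for a fixed Gaussian distribution [16].

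Our loss functions descend from those of [7, 8, 10], and our use of monotonicity follows Kakade et al. [17]. Implementing exponential weights by log-concave sampling goes back to Kalai and Vempala [18], and our potential is a work function in the sense of metrical task systems [5]. Bounds in terms of the comparator's path length are well known for convex losses [22, 23]. The new ingredients are the directional smoothing in Section 4 and the priced deferrals in Section 5.

## 3 A Model of Drift With Noise

Inputs and targets are unit vectors in $\mathbb R^d$, with $d\ge2$. Fix $\gamma\in(0,\pi/2)$, and call two targets *near* if the angle between them is at most $\gamma$.

**Definition 1 (Crammer et al. [9])** *A distribution $D$ is **$\lambda$-good** if $\Pr_{x\sim D}(\operatorname{sign}(u\cdot x)\ne\operatorname{sign}(u'\cdot x))\le\lambda$ whenever $u$ and $u'$ are near.*

A uniformly rotated pair at angle $\gamma$ disagrees on any given point with probability $\gamma/\pi$. Hence $\lambda$-good distributions exist only if $\gamma\le\pi\lambda$.

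The noise is described by an *envelope*, a nondecreasing function $\psi:[0,\infty)\to[0,1]$ known to the learner. In round $t$ the adversary, who sees the whole past, chooses a target $u_t$ and a distribution $D_t$. A point $x_t\sim D_t$ is drawn, and the adversary chooses $\bar y_t\in[-1,1]$ subject to
$$\bar y_t\operatorname{sign}(u_t\cdot x_t)\ \ge\ \psi(|u_t\cdot x_t|).\tag{1}$$
The learner sees $x_t$ and predicts a label. It then sees a label $y_t\in\{-1,1\}$ with mean $\bar y_t$, drawn independently of the learner's coins.

Let $\mathtt{err}_t$ indicate a mistake, and let $\eta_t=(1-\psi(|u_t\cdot x_t|))/2$. We define the regret to be
$$\mathcal R_T=\mathrm E\sum_{t=1}^T(\mathtt{err}_t-\eta_t).$$
The choice $\psi\equiv1$ is the realizable setting of [9]. The choice $\psi\equiv1-2\eta$ is Massart noise, and then $\mathcal R_T$ is the expected number of mistakes minus $\eta T$. When (1) holds with equality, as for independent flips or the logistic and probit models, $\eta_t$ is the Bayes error and $\mathcal R_T$ is the regret against the target sequence itself.

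We allow the target to move at any speed. When choosing $u_t$, the adversary may privately mark round $t$ as a *shift*. Let $K$ be the expected number of shifts. Let $P$ be the expected sum, over the unmarked rounds, of the angle between $u_{t-1}$ and $u_t$. The *$K$-shift legal* sequences of [9] are those in which all but $K$ consecutive pairs are near, and for these $P\le\gamma T$. The learner knows $T$ but not $P$ or $K$.

Constants in $O(\cdot)$ are absolute. Running times count arithmetic operations and evaluations of $\psi$.

## 4 A General Tracking Lemma

We begin with a method for tracking a vector under convex losses, each of which depends on one direction. The *tracker* has two parameters, a scale $\sigma\le1/\sqrt d$ and an integer $J\ge1$. Put $\Lambda=2\sqrt{d+2J}/\sigma$. For a function $F$ on $\mathbb R^d$, write $Z(F)=\int e^{-F}$.

The tracker maintains a convex function $F_t$ and the distribution $Q_t$ with density $e^{-F_t}/Z(F_t)$, starting from $F_1(w)=d\|w\|^2/2$. In round $t$ it receives a unit vector $x_t$, a number $\delta_t\in[0,1]$, and a loss $g_t(w)=\phi_t(w\cdot x_t)$, where $\phi_t$ is convex and $\phi_t'$ is $(\delta_t/\sigma^2)$-Lipschitz. It sets
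$$F_{t+1}(w)=\min_{v\in\mathbb R^d,\ h\in\mathbb R}\left\{F_t(v)+g_t(v)+\frac{h^2}2+\Lambda\left\|w-v-\sigma\sqrt{\delta_t}\,h\,x_t\right\|\right\}.\tag{2}$$

The last term charges a comparator $\Lambda$ per unit of movement. Allowing movement lowers $F_t$, and the danger is that this increases $Z(F_t)$ too much. The variable $h$ prevents this by smoothing away the curvature that $g_t$ added along $x_t$. A smooth convex function is steep only where it is far above its minimum, so movement then affects only a region of tiny weight.

Call $F$ *regular* if it is convex, its gradient is $\sigma^{-2}$-Lipschitz, and $Z(F)<\infty$. The function $F_1$ is regular.

**Lemma 2** *If $F_t$ is regular and $Z(F_t+g_t)<\infty$, then $F_{t+1}$ is regular and*
$$\ln Z(F_{t+1})\le\ln Z(F_t+g_t)+2\delta_t+2\cdot4^{-J}.$$

**Proof:** Write $x=x_t$ and $\delta=\delta_t$, and split the update into
$$F=F_t+g_t,\qquad G(w)=\min_h\{F(w-\sigma\sqrt\delta hx)+h^2/2\},\qquad F_{t+1}(w)=\min_v\{G(v)+\Lambda\|w-v\|\}.$$
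A finite convex function with finite $Z$ tends to infinity with $\|w\|$. So the minima are attained, and all three functions are finite and convex.

We check smoothness using convex conjugates. The function $F$ is smooth with respect to the matrix $\sigma^{-2}(I+\delta xx^\top)$. Thus $F^*$ is strongly convex with respect to
$$\sigma^2(I+\delta xx^\top)^{-1}\succeq\sigma^2(I-\delta xx^\top).$$
Since $G^*(\xi)=F^*(\xi)+\delta\sigma^2(\xi\cdot x)^2/2$, the function $G^*$ is $\sigma^2$-strongly convex. So is $F_{t+1}^*$, which is its restriction to the ball of radius $\Lambda$. Therefore $G$ and $F_{t+1}$ have $\sigma^{-2}$-Lipschitz gradients.

Next we compare $Z(G)$ with $Z(F)$. Let $f$ and $\tilde f$ be the restrictions of $F$ and $G$ to a line parallel to $x$. The map $v\mapsto w=v+\delta\sigma^2f'(v)$ is an increasing bijection of $\mathbb R$ with Lipschitz constant at most $1+\delta(1+\delta)\le1+2\delta$. The minimum defining $\tilde f(w)$ evaluates $f$ at $v$, so $\tilde f(w)\ge f(v)$. Changing variables and integrating over all such lines gives $Z(G)\le(1+2\delta)Z(F)$.

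Finally we compare $Z(F_{t+1})$ with $Z(G)$. After translating and subtracting a constant, assume that $G$ has minimum value $0$ at the origin. The same is then true of $F_{t+1}$. Let $A=\Lambda^2\sigma^2/2=2(d+2J)$. Smoothness gives $\|\nabla G\|^2\le2G/\sigma^2$. On $\{G\le A\}$ we therefore have $\|\nabla G\|\le\Lambda$, and hence $F_{t+1}=G$. Outside this bounded set, convexity along rays gives $F_{t+1}\ge A$. In particular, $Z(F_{t+1})<\infty$.

Since $F_{t+1}(w/2)\le F_{t+1}(w)/2$,
$$\int_{G>A}e^{-F_{t+1}}\le e^{-A/2}\int e^{-F_{t+1}/2}\le e^{-A/2}\,2^dZ(F_{t+1})\le4^{-J}Z(F_{t+1}).$$
Thus $(1-4^{-J})Z(F_{t+1})\le Z(G)$, and the lemma follows. ■

Summing over rounds gives the guarantee that we need.

**Lemma 3** *Suppose that $\mathrm E_{Q_t}e^{-g_t}<\infty$ for $t=1,\dots,n$. Then for all unit vectors $u_1,\dots,u_n$,*
$$-\sum_{t=1}^n\ln\mathrm E_{Q_t}e^{-g_t}\le\sum_{t=1}^n\left(g_t(u_t)+2\delta_t+2\cdot4^{-J}\right)+\Lambda\sum_{t<n}\|u_{t+1}-u_t\|+\frac d2+d\ln\frac1{\sigma\sqrt d}.$$

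**Proof:** We have $Z(F_t+g_t)=Z(F_t)\,\mathrm E_{Q_t}e^{-g_t}$. By Lemma 2,
$$\ln Z(F_{n+1})\le\frac d2\ln\frac{2\pi}d+\sum_{t=1}^n\left(\ln\mathrm E_{Q_t}e^{-g_t}+2\delta_t+2\cdot4^{-J}\right).$$
The quadratic upper bound around the minimizer of $F_{n+1}$ gives $\ln Z(F_{n+1})\ge-F_{n+1}(u_n)+\frac d2\ln(2\pi\sigma^2)$. Taking $v=u_t$ and $h=0$ in (2) gives
$$F_{n+1}(u_n)\le \frac d2+\sum_{t=1}^ng_t(u_t)+\Lambda\sum_{t<n}\|u_{t+1}-u_t\|.$$
Combining the three inequalities proves the lemma. ■

## 5 An Efficient Algorithm for Noisy Drifting Hyperplanes

For intuition, consider a single tracker with learning rate $\alpha$ that resolves the boundary up to a band of probability $p$. In each round it pays about $\alpha$ for noise, $p$ for points in the band, and $\lambda d/(\alpha p)$ for drift. The best choice of parameters gives $(\lambda d)^{1/3}$.

We instead use $J=\log_2(1/\epsilon)$ trackers. Level $j$ has learning rate about $2^j\epsilon$ and a band of probability $2^{-j}$, so drift costs it $\lambda d/\epsilon$. It may defer a point for a fee of $2^j\epsilon$, so its band costs only $\epsilon$. Its cost for noise arises only on points deferred to it, and the previous level's fee has already paid for this. Each level thus contributes about $\epsilon+\lambda d/\epsilon$. The main task is to design a convex loss that carries out this accounting.

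### 5.1 The Cascade

The *cascade* has parameters $J\ge1$ and $B\ge3\sqrt d$. Put $\epsilon=2^{-J}$ and $\Gamma=\ln(B/\sqrt d)\ge1$, and let
$$\kappa_j=2^j\epsilon,\qquad\alpha_j=c\kappa_j,\qquad\rho_j=2^{-j}/B,\qquad\sigma_j=\rho_j/8,$$
where $c$ is the absolute constant of Lemma 4 below. Level $j\in\{1,\dots,J\}$ runs a tracker with parameters $\sigma_j$ and $J$. It uses the smoothed absolute value
$$H_j(z)=\begin{cases}|z|&\text{if }|z|\ge\rho_j,\\ (z^2+\rho_j^2)/(2\rho_j)&\text{otherwise.}\end{cases}$$
One round proceeds as follows. We omit the time index.

1. Given $x$, each level draws a sample of vectors $w$ from its tracker's distribution. Let $\mu_j$ and $m_j$ be the sample means of $w\cdot x$ and $H_j(w\cdot x)$. Set
$$s_j=\max(|\mu_j|,m_j/2),\qquad q_j=|\mu_j|/s_j,\qquad\hat y_j=\operatorname{sign}(\mu_j).$$

2. Set $r_1=1$. Set $r_{j+1}=r_j(1-q_j)$ if $\psi(s_j)>\kappa_j$, and $r_{j+1}=0$ otherwise. Predict a random label with mean $p=\sum_jr_jq_j\hat y_j$.

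3. Given $y$, set $k_j=\min(\kappa_j,\psi(s_j))$ and $\beta_j=\max(k_j,\psi(|\mu_j|))$, and define
$$\ell_j(w)=\frac{\big((\beta_j-k_j)\hat y_j-y\big)(w\cdot x)+k_jH_j(w\cdot x)}{s_j}.\tag{3}$$
Update tracker $j$ with the loss $g=\alpha_jr_j\ell_j$ and with $\delta=\alpha_jr_j\kappa_j/16$.

One can think of $r_j$ as the probability that the example reaches level $j$. That level predicts $\hat y_j$ with probability $q_j$. Otherwise it defers, unless the envelope is too small to justify the fee, in which case it tosses a coin. Since $\kappa_J=1$, we have $r_{J+1}=0$. Also $|p|\le\sum_j(r_j-r_{j+1})=1$.

Note that $m_j\ge\max(|\mu_j|,\rho_j/2)$, so $s_j\ge\rho_j/4$. As a function of $w\cdot x$, the loss $\ell_j$ is convex, and its derivative has Lipschitz constant at most $\kappa_j/(\rho_js_j)\le\kappa_j/(16\sigma_j^2)$. Step 3 is therefore a valid input to the tracker.

Call the estimates *accurate* if $\mu_j$ and $m_j$ are within $\epsilon s_j$ of the true means. Let $\bar\ell_j$ be the true mean of $\ell_j(w)$ under the tracker's current distribution. Dividing by $s_j$ keeps the fluctuations of $\ell_j$ bounded, whatever the shape of that distribution.

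**Lemma 4** *There is an absolute constant $c\in(0,1]$ such that, if the estimates are accurate, then $\ln\mathrm Ee^{-a\ell_j}\le-a\bar\ell_j+a^2/(4c)$ for all $a\in[0,c]$.*

**Proof:** The variable $z=w\cdot x$ is log-concave. By Borell's inequality [4], $(\mathrm E|z|^i)^{1/i}\le C_0\,i\,\mathrm E|z|$ for all $i\ge1$, with $C_0$ absolute. Accuracy gives $\mathrm E|z|\le\mathrm EH_j(z)\le3s_j$. Moreover,
$$|\ell_j|\le2H_j(z)/s_j\le2|z|/s_j+4.$$
So $(\mathrm E|\ell_j-\bar\ell_j|^i)^{1/i}\le C_1i$ for an absolute $C_1\ge1$. Take $c=1/(8e^2C_1^2)$. Using $i!\ge(i/e)^i$,
$$\mathrm Ee^{-a(\ell_j-\bar\ell_j)}\le1+\sum_{i\ge2}(eC_1a)^i\le1+2(eC_1a)^2=1+\frac{a^2}{4c}.\qquad■$$

The next lemma is the central step. It says that the tracker's regret on $\ell_j$ pays for the excess mistakes of level $j$ and for its fees, except on points in its band. The excess mistakes must appear with coefficient exactly one. Under Massart noise they can be negative, so a bound that lost a constant factor in each round could not be summed.

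**Lemma 5** *Fix a round with accurate estimates, target $u$, and label mean $\bar y$. Let $a=|u\cdot x|$. For every level $j$,*
$$r_j\,\mathrm E_y[\bar\ell_j-\ell_j(u)]\ \ge\ (r_j-r_{j+1})\psi(a)-\bar y\,r_jq_j\hat y_j+\kappa_jr_{j+1}-2\kappa_j\mathbf 1\{a\le\rho_j\}-2\epsilon.$$

**Proof:** We drop the index $j$. Since $0\le k\le\beta\le1$, accuracy gives
$$\mathrm E_y\bar\ell\ge q(\beta-\bar y\hat y)+k(m/s-q)-2\epsilon.$$
By (1), $\bar y(u\cdot x)\ge a\psi(a)$. Also $H(a)-a\le(\rho/2)\mathbf 1\{a\le\rho\}$ and $s\ge\rho/4$. Hence
$$\mathrm E_y\ell(u)\le(\beta-\psi(a))\,a/s+2\kappa\mathbf 1\{a\le\rho\}.$$
Subtracting,
$$\mathrm E_y[\bar\ell-\ell(u)]\ge q(\psi(a)-\bar y\hat y)+X-2\kappa\mathbf 1\{a\le\rho\}-2\epsilon,$$
where
$$X=(\beta-\psi(a))(q-a/s)+k(m/s-q).$$
It suffices to show that $X\ge(1-q)\kappa$ when $\psi(s)>\kappa$, and that $X\ge(1-q)\psi(a)$ otherwise. Multiplying by $r_j\le1$ then gives the lemma.

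Suppose first that $q=1$. Then $s=|\mu|\le m$ and $\beta=\psi(s)$. So $X\ge(\psi(s)-\psi(a))(s-a)/s\ge0$, because $\psi$ is nondecreasing.

In the remaining cases $q<1$, so $m/s=2$. If $\psi(s)\le\kappa$, then $k=\beta=\psi(s)$, and rearranging gives
$$X=(1-q)\psi(a)+(\psi(s)-\psi(a))(1-a/s)+\psi(s)\ge(1-q)\psi(a).$$

If $\psi(s)>\kappa$, then $k=\kappa$ and $\beta=\tilde\psi(|\mu|)$, where $\tilde\psi=\max(\psi,\kappa)$ is nondecreasing. Thus
$$X=\big(\tilde\psi(|\mu|)-\tilde\psi(a)\big)\frac{|\mu|-a}s+(\kappa-\psi(a))_+\Big(q-\frac as\Big)+\kappa(2-q).$$
The first term is nonnegative. The second vanishes unless $\psi(a)<\kappa<\psi(s)$. In that case $a<s$, and the term is at least $-\kappa(1-q)$. Therefore $X\ge\kappa$. ■

The estimates can be computed by log-concave sampling. The details are in the appendix.

**Lemma 6** *For any $\zeta\in(0,1)$, the cascade can be run for $T$ rounds in time polynomial in $d$, $T$, $1/\epsilon$, $\Gamma$, and $1/\zeta$, so that with probability at least $1-\zeta$ all of its estimates are accurate.*

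### 5.2 Arbitrary Inputs

To recover quickly from shifts, we run $n=\lceil d\Gamma/\epsilon^2\rceil$ copies of the cascade. Copy $i$ starts in round $1$ and restarts in every round $t\equiv i\pmod n$. We combine their means $p$ by Fixed Share [15], with loss $(1-yp)/2$, learning rate $\epsilon$, and share rate $1/n$. On every sequence, the loss of Fixed Share exceeds that of any sequence of copies with $K'$ switches by
$$O\!\left(\frac{(K'+1)\ln n+T/n}\epsilon+\epsilon T\right)\tag{4}$$
(see [6, Section 5.2]). We apply Lemma 6 with $\zeta$ small enough that all estimates of all copies are accurate with probability at least $1-1/T$. Call the resulting algorithm $\mathcal A(J,B)$.

The following theorem makes no assumption on the distributions $D_t$, which may be point masses. Let $N(\rho)$ be the expected number of rounds in which $|u_t\cdot x_t|\le\rho$.

**Theorem 7** *For every envelope and every adversary, $\mathcal A(J,B)$ satisfies*
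$$\mathcal R_T=O\!\left(J^{3/2}\left(\epsilon T+\frac{B\sqrt d\,P+d\Gamma(K+1)}\epsilon\right)+\epsilon\sum_{j=1}^J2^jN(2^{-j}/B)\right).$$

**Proof:** Let $T'$ be the last round before any estimate is inaccurate, with $T'=T$ if none is. Rounds after $T'$ contribute at most $1$ to the regret.

In each round, let the *reference copy* be the one that restarted at the most recent shift, counting round $1$ as a shift for this purpose. Both its identity and the event $t\le T'$ are determined before $y_t$ is drawn. For the reference copy, let $p_t$ be its mean prediction and put
$$S_t=\sum_{j=1}^Jr_j\big(\bar\ell_j-\ell_j(u_t)-\kappa_{j-1}\big).$$

We first bound $S_t$ from below. Let $a_t=|u_t\cdot x_t|$ and sum Lemma 5 over the levels. The differences $r_j-r_{j+1}$ sum to $1$. The fees telescope:
$$\sum_{j=1}^J(\kappa_jr_{j+1}-\kappa_{j-1}r_j)=-\kappa_0=-\epsilon.$$
So for $t\le T'$,
$$\mathrm E_{y_t}S_t\ge\psi(a_t)-\bar y_tp_t-(2J+1)\epsilon-2\sum_{j=1}^J\kappa_j\mathbf 1\{a_t\le\rho_j\}.\tag{5}$$
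Here $\psi(a_t)-\bar y_tp_t$ is twice the amount by which the reference copy's expected loss exceeds $\eta_t$.

We now bound $\sum_tS_t$ from above on every outcome. Let $K'$ be the realized number of shifts. Cut $\{1,\dots,T'\}$ at the shifts and at the restarts of the reference copy. This gives at most $K'+1+T/n$ intervals. Fix one of them, $I$, and let $P_I$ be the total angle traveled within it.

Apply Lemma 3 to level $j$ on $I$. By Lemma 4 and $\alpha_j=c\kappa_j$, each term on its left side is finite and at least $\alpha_jr_j(\bar\ell_j-\kappa_j/4)$. On its right side, $2\delta=\alpha_jr_j\kappa_j/8$. Since $\kappa_j/4+\kappa_j/8\le\kappa_{j-1}$, and distances are at most angles,
$$\sum_{t\in I}r_j\big(\bar\ell_j-\ell_j(u_t)-\kappa_{j-1}\big)\le\frac{2\epsilon^2|I|+16\cdot2^jB\sqrt{d+2J}\,P_I+O(d(\Gamma+j))}{c\,2^j\epsilon}.$$
Sum over levels and intervals. Using $\sqrt{d+2J}=O(\sqrt{dJ})$ and $d\Gamma/n\le\epsilon^2$, we get
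$$\sum_{t\le T'}S_t\le O\!\left(\epsilon T+\frac{J^{3/2}B\sqrt d\sum_IP_I+d\Gamma(K'+1)}\epsilon\right).\tag{6}$$

Taking expectations in (5) and (6) gives the stated bound for the sequence of reference copies. This sequence has at most $K'$ switches, and $\ln n=O(d\Gamma J)$. The additional regret (4) is therefore also within the stated bound. ■

### 5.3 Good Distributions

We use $\lambda$-goodness only to bound $N(\rho)$, through the following known fact.

**Lemma 8 (Crammer et al. [9, Lemma 8])** *If $D$ is $\lambda$-good, $u$ is a unit vector, and $0<\rho<1/(2\sqrt d)$, then $\Pr_{x\sim D}(|u\cdot x|\le\rho)\le10\sqrt d\,\rho\lambda/\gamma+2\lambda$.*

We can now state the main result.

**Theorem 9** *Let $\Gamma=\ln(10\lambda/\gamma)$. There is an algorithm that is given $T$, $\lambda/\gamma$, and $\psi$, runs in time polynomial in $d$, $T$, and $\Gamma$, and has the following guarantee against every adversary whose distributions are $\lambda$-good. If $\epsilon\in(0,1/2]$ satisfies*
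$$\epsilon^2\ge\frac dT\left(\frac\lambda\gamma P+\Gamma(K+1)\right),$$
*then $\mathcal R_T/T=O(\epsilon\log^{3/2}(1/\epsilon)+\lambda)$.*

*In particular, if the targets are $K$-shift legal, $T\ge\Gamma(K+1)/\lambda$, and $\lambda d\le1/8$, then*
$$\frac{\mathcal R_T}T=O\!\left(\sqrt{\lambda d}\,\log^{3/2}\frac1{\lambda d}\right).$$

It is useful to compare this with the bound for the Modified Perceptron in [9], which is $O((\lambda d)^{1/4}\sqrt{\lambda/\gamma})$ for noiseless labels and shift times fixed in advance. Theorem 9 doubles the exponent, removes the factor $\sqrt{\lambda/\gamma}$, and permits both noise and adaptive shifts. When $\lambda/\gamma$ is constant, the first part gives total regret $\tilde O(\sqrt{dT(1+P)})+O(\lambda T)$ for an arbitrary target sequence of total angle $P$. This is a 0/1 counterpart of the $\sqrt{T(1+P)}$ dynamic regret bound for convex losses [22].

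**Proof of Theorem 9:** Take $B=10\sqrt d\,\lambda/\gamma$, which is at least $3\sqrt d$ because $\gamma\le\pi\lambda$. Since $u_t$ is chosen before $x_t$ is drawn, Lemma 8 gives $N(2^{-j}/B)\le(2^{-j}+2\lambda)T$. Hence
$$2^{-J}\sum_{j=1}^J2^jN(2^{-j}/B)\le J2^{-J}T+4\lambda T.$$
For the value of $J$ with $\epsilon/2<2^{-J}\le\epsilon$, Theorem 7 now gives the claimed bound. This value is at most $\log_2(2\sqrt T)$, because $\epsilon\ge1/\sqrt T$.

To avoid knowing $J$, run $\mathcal A(J,B)$ for every $J$ in this range. Combine them by exponential weights with learning rate $1/\sqrt T$ and prior proportional to $J^{-2}$. This adds regret $O(\sqrt T(1+\ln J))$ [6], which is $O(\epsilon TJ)$.

For the second statement, use $P\le\gamma T$ and take $\epsilon=\sqrt{2\lambda d}$. ■

The same aggregation lets the learner choose among $M$ candidate envelopes, one of which is valid, for an additional regret of $O(\sqrt{T\ln M})$. In particular, a Massart rate need not be known: a grid of spacing $1/\sqrt T$ adds only $O(\sqrt{T\ln T})$.

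Under noise rate $\eta$, tossing a coin has average regret $(1-2\eta)/2$. The next theorem shows that the better of this and Theorem 9 is optimal up to the logarithmic factor. It applies to computationally unbounded learners, and we prove it in the appendix.

**Theorem 10** *Let $\lambda\le1/400$, $\gamma\le\pi\lambda$, $\eta\in[0,1/2)$, and $T\ge1/\lambda$. For every learner there are a fixed $\lambda$-good distribution and a $0$-shift legal sequence such that, when labels are flipped independently with probability $\eta$ and $\psi\equiv1-2\eta$,*
$$\mathcal R_T/T=\Omega\big(\min\{1-2\eta,\ \sqrt{\lambda d}\}\big).$$

We do not know whether an efficient learner can avoid the logarithmic factor under noise. Our running time is also a polynomial of high degree, and it would be valuable to reach the same rate with updates as simple as the Perceptron's.

## A Additional Proofs

### A.1 Proof of Lemma 6

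We use the following consequence of the rounding and sampling algorithms of Lovász and Vempala [20]. Suppose that a convex function $F$ on $\mathbb R^d$ can be evaluated to any desired precision. Suppose also that $\{F\le\min F+1\}$ contains a ball of radius $1/R$ and lies within distance $R$ of the origin. Then one can sample within total variation distance $\zeta'$ of $e^{-F}/Z(F)$ using a number of operations and evaluations polynomial in $d$, $\log R$, and $1/\zeta'$.

Fix a level, and assume that all earlier estimates were accurate. Below, $W$ denotes a sufficiently large polynomial in $d$, $T$, $J$, and $\Gamma$. Let $F$ be any function $F_t$ or $F_t+g_t$ constructed so far. Its gradient is $2\sigma^{-2}$-Lipschitz. Since $\ell_j(0)\le2$, we have $F(0)\le2T$. Since $|\bar\ell_j|\le6$, Lemmas 2 and 4 give $\ln Z(F)\le O(d+T)$. The inequality $Z(F)\ge e^{-\min F}(\pi\sigma^2)^{d/2}$ then gives $\min F\ge-W$.

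The convex set $\{F\le F(0)+1\}$ contains the origin and the ball of radius $\sigma$ around a minimizer of $F$. Its volume is at most $e^{F(0)+1}Z(F)$. The convex hull of that ball and a point at distance $R$ from its center has volume at least $R\sigma^{d-1}d^{-O(d)}$. Hence the set lies within distance $e^W$ of the origin. This verifies the geometric condition for sampling, since $F\le\min F+1$ on the ball. By convexity, it also shows that
$$F(w)\ge F(0)+e^{-W}\|w\|\qquad\text{whenever }\|w\|\ge e^W.\tag{7}$$

To evaluate $F_{t+1}(w)$, unroll (2) into one explicit convex minimization in $O(dt)$ variables. An optimal pair in (2) satisfies
$$(F_t+g_t)(v)+h^2/2\le F_{t+1}(w)\le2T+\Lambda\|w\|.$$
By (7) and the lower bound on $\min F$, both $\|v\|$ and $|h|$ are at most $e^{O(W)}(1+\|w\|)$. Iterating backward, all optimal variables are bounded by $e^{O(TW)}(1+\|w\|)$. The ellipsoid method therefore evaluates $F_{t+1}(w)$ in time polynomial in $W$, $\log(1+\|w\|)$, and the number of bits of precision.

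It remains to choose the sample size. Let $z=w\cdot x$ and $\bar m=\mathrm EH_j(z)$. By Borell's inequality, $z$ and $H_j(z)$ have variance $O(\bar m^2)$. By Chebyshev's inequality, $O(TJ/(\epsilon^2\zeta))$ exact samples estimate both means to within $\epsilon\bar m/4$, except with probability $\zeta/(2TJ)$. In that event $m_j\ge\bar m/2$, so the errors are at most $\epsilon m_j/2\le\epsilon s_j$.

Choose $\zeta'$ so that the total variation errors of all samples sum to at most $\zeta/2$. A union bound over the first inaccurate estimate completes the proof. To keep the running time bounded after a failure, the cascade outputs $0$ whenever it exceeds its time allowance. ■

### A.2 Proof of Theorem 10

Let $\beta=1-2\eta$, $d'=d-1$, and $M=\pi\lambda/\gamma\ge1$. Let $g=(g_0,g')\in\mathbb R\times\mathbb R^{d'}$ be standard Gaussian, and let $x=Ag/\|Ag\|$, where $A=\operatorname{diag}(1/M,1,\dots,1)$. Two targets $u$ and $u'$ disagree with probability $1/\pi$ times the angle between $Au$ and $Au'$. The map $u\mapsto Au/\|Au\|$ expands angles by a factor of at most $M$, so this distribution is $\lambda$-good.

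For $v\in\{\pm1/\sqrt{d'}\}^{d'}$ and $\tau\ge0$, the target proportional to $(M,\tau v)$ assigns the label
$$f_{\tau,v}(g)=\operatorname{sign}(g_0+\tau v\cdot g').$$
Changing $\tau$ by at most $\lambda$ rotates this target by at most $\lambda/M\le\gamma$. Set
$$\theta=\frac1{20}\min\left\{1,\frac{\sqrt{\lambda d'}}\beta\right\},\qquad n=\lceil\theta/\lambda\rceil.$$
Since $\lambda\le1/400$, we have $\theta\ge\lambda$, and so $n\le2\theta/\lambda$.

The adversary plays phases of $3n\le1/\lambda$ rounds, drawing a fresh uniform $v$ for each. It raises $\tau$ from $0$ to $\theta$ over $n$ rounds, holds it there for $n$ rounds, and lowers it to $0$ over $n$ rounds. The resulting sequence is $0$-shift legal.

We bound the information that one example gives about $v$, even if the learner is shown $g$. Let $b(g)=\Pr_v(f_{\tau,v}(g)\ne\operatorname{sign}g_0)$. Hoeffding's inequality gives
$$b(g)\le\exp\left(-\frac{d'g_0^2}{2\theta^2\|g'\|^2}\right).$$
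Integrating over $g_0$ and then $g'$ yields $\mathrm E\sqrt{b(g)}\le\sqrt2\,\theta$.

For fixed $g$, the mutual information between $v$ and $y$ is at most $8\beta^2\sqrt{b(g)}$. To see this when $\beta\ge1/2$, bound it by the entropy of the clean label, which is at most $2\sqrt{b(g)}$. When $\beta<1/2$, bound it by the average divergence from the law of a noisy copy of $\operatorname{sign}g_0$, which is $b(g)\beta\ln\frac{1+\beta}{1-\beta}\le4\beta^2b(g)$.

The examples are independent given $v$. The first $2n$ rounds of a phase therefore carry information at most
$$2n\cdot12\beta^2\theta\le48\beta^2\theta^2/\lambda\le d'/8.$$

Consider a round in the middle third of a phase, and fix the learner's coins so that it uses a classifier $f$. Let $\hat v$ minimize the probability of disagreement between $f$ and $f_{\theta,\hat v}$. Let $e_i$ be the probability that $\hat v_i\ne v_i$. The coordinates of $v$ are independent, so the inequalities of Fano and Pinsker give $\sum_i2(1/2-e_i)^2\le d'/8$. Thus the expected fraction of wrong coordinates is at least $1/4$, and $\mathrm E\|v-\hat v\|\ge1/2$.

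The classifiers $f_{\theta,v}$ and $f_{\theta,\hat v}$ disagree with probability at least
$$\frac{\theta\|v-\hat v\|}{\pi\sqrt{1+\theta^2}}\ge\frac{\theta\|v-\hat v\|}4.$$
By the triangle inequality and the choice of $\hat v$, the classifier $f$ disagrees with $f_{\theta,v}$ with at least half this probability, which is at least $\theta/16$ in expectation.

The regret in any round is $\beta$ times the probability of disagreeing with the target, so it is never negative. At least $T/6$ rounds lie in the middle thirds of complete phases. Therefore $\mathcal R_T\ge\beta\theta T/96$ on average over the adversary's choices, and some fixed sequence attains this bound. ■
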